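\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{repmain}{Theorem \ref{thm:main}}
\newtheorem*{repkdim}{Theorem \ref{thm:kdim}}
\newtheorem*{repeq}{Theorems \ref{thm:eq2} and \ref{thm:eq3}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{center}
{\bf\LARGE A telescoping proof of the entropy inequality\\[4pt]
for symmetric random variables}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.1in}
\end{center}

\begin{abstract}
Hao and Jog proved that $h\big((X_1+\dots+X_n)/\sqrt n\big)\ge h(X)/n$ when the density of $X=(X_1,\dots,X_n)$ is invariant under sign changes of the coordinates. We give an elementary proof for every $n$: subadditivity of entropy is applied to noisy copies of the $2^n$ signed sums, and the resulting inequality telescopes. The proof uses neither Fisher information nor transport, and takes no derivatives. It needs no smoothness or moment assumption, only that the two entropies exist. The same argument gives Hao and Jog's bound for balanced projections. When the entropies are finite, we also give a short derivation of their equality cases.
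\end{abstract}

\section{Introduction}

The entropy power inequality of Shannon \cite{Sha48} and Stam \cite{Sta59} implies that a normalized sum of i.i.d.\ random variables has at least as much entropy as one summand. Versions for dependent summands were obtained by Johnson \cite{Joh04} and Rioul \cite{Rio11}, among others; see Madiman, Melbourne and Roberto \cite{MMR25} for a recent account. This paper concerns a version due to Hao and Jog \cite{HaoJog18}. It applies to \emph{symmetric} random vectors, those with a density that is even in each coordinate.

\begin{repmain}
If $X$ is a symmetric random vector in $\R^n$, then, whenever both entropies exist,
\[
h\left(\frac{X_1+\dots+X_n}{\sqrt n}\right)\ge\frac{h(X)}{n}.
\]
\end{repmain}

The proof in \cite{HaoJog18} represents the score of the sum as a conditional expectation, deduces a Fisher information inequality, and integrates it along the heat flow by de Bruijn's identity. Madiman, Nayar and Tkocz \cite[Section 3]{MNT19} observed that subadditivity of entropy is enough if there is a Hadamard matrix of order $n$. In that case $X$ can be rotated so that every coordinate has the law of the normalized sum. This requires $n\le2$ or $4\mid n$, and they asked for a way around the restriction.

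Another route passes through the Brascamp--Lieb inequality. Let $\cA=\{\pm1/\sqrt n\}^n$. For symmetric $X$, Theorem \ref{thm:main} says that
\begin{equation}\label{eq:avg}
h(X)\le\frac{n}{2^n}\sum_{u\in\cA}h(u\cdot X).
\end{equation}
This is an instance of Ball's geometric Brascamp--Lieb inequality \cite{Bal89}, in the entropy form of Carlen and Cordero-Erausquin \cite[Proposition 3.3]{CarCor09}. The work is then in that inequality, which has been proved by rearrangement \cite{BraLie76}, by transport and a determinant inequality \cite{Bar98}, by heat flow \cite{BCCT08,CarCor09}, by stochastic calculus \cite{Leh14}, and by showing that an extremizer exists and is Gaussian \cite{LCCV17}.

We use none of these tools, and instead make the subadditivity argument work in every dimension. The Hadamard matrix is replaced by the $2^n\times n$ matrix of all sign patterns, whose columns are always orthogonal. Let $S$ be the normalized sum, and let $F_X(t)$ and $F_S(t)$ be the entropies of $\sqrt t\,X$ and $\sqrt t\,S$ in Gaussian noise. One application of conditional subadditivity gives
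\begin{equation}\label{eq:intro}
F_X(t+2^n)-F_X(t)\le 2^n\big[F_S(t+n)-F_S(t)\big].
\end{equation}
Both sides telescope when summed over $t=0,1,2,\dots$. This proves the theorem up to a boundary term, which a rescaling of $X$ removes.

Gaussian perturbation goes back to Stam, and \eqref{eq:intro} is a finite-difference counterpart of the Fisher information inequality in \cite{HaoJog18}. Treating an increase in $t$ as an additional observation is the idea behind the incremental channel of Guo, Shamai and Verd\'u \cite{GSV05}. The closest method we know is Rioul's proof of the entropy power inequality \cite{Rio11}, which replaces Fisher information by mutual information but still integrates along a continuous perturbation. To our knowledge, the new point here is that steps of a fixed size suffice. No derivative of entropy has to be computed, or even shown to exist.

A change of step size gives Hao and Jog's bound for projections.

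\begin{repkdim}
Let $X$ be symmetric, and let $A$ be a $k\times n$ matrix with orthonormal rows and with columns of equal length. Then $h(AX)\ge\frac kn h(X)$ whenever both entropies exist.
\end{repkdim}

\paragraph{Equality cases:}
We also reprove the description of the extremal distributions in \cite{HaoJog18}.

\begin{repeq}
Let $X$ be symmetric, with $h(X)$ and $h(S)$ finite. For $n=2$, equality holds in Theorem \ref{thm:main} exactly when $(X_1+X_2)/\sqrt2$ and $(X_1-X_2)/\sqrt2$ are i.i.d. For $n\ge3$, it holds exactly when the $X_i$ are i.i.d.\ centered Gaussians.
\end{repeq}

The original proof for $n\ge3$ is an induction over $n$ Gram--Schmidt bases, combined with a characterization of the Gaussian law by independent linear forms. We only need to compare two vectors of $\cA$. This part adapts known ideas, namely the duality and equality analysis of \cite{CarCor09} and Ball's convolution argument (see \cite{Bar98,BCCT08}). Everything we need from them is proved below.

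Section \ref{sec:main} proves the inequality, Section \ref{sec:eq} treats equality, and Section \ref{sec:ext} treats projections. Appendix \ref{app} proves two supporting lemmas, of which only the first is used for Theorem \ref{thm:main}.

\paragraph{Notation:}
If $\xi$ has density $f_\xi$, then $h(\xi)=\E[-\log f_\xi(\xi)]$. We say that the entropy \emph{exists} if this expectation is defined in $[-\infty,\infty]$. If $\E\|\xi\|^2<\infty$, it exists and is less than $+\infty$. We use four textbook facts \cite{CovTho06}: the chain rule; conditioning does not increase entropy; $h(M\xi)=h(\xi)+\log|\det M|$ for invertible $M$; and Gibbs' inequality. The last states that
\[
h(\xi)\le\E[-\log q(\xi)]\qquad\text{if } q\ge0 \text{ and } \textstyle\int q\le1,
\]
whenever both sides are defined, and that equality with finite sides forces $q=f_\xi$ a.e.

A \emph{noise vector} has i.i.d.\ $\cN(0,\frac1{2\pi e})$ coordinates and is independent of the signal to which it is added. The variance is chosen so that noise vectors have entropy $0$. For $\xi$ with finite second moment and a noise vector $Z$, put
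\[
F_\xi(t)=h(\sqrt t\,\xi+Z),\qquad t\ge0.
\]
Throughout, $S=(X_1+\dots+X_n)/\sqrt n$ and $m=|\cA|=2^n$. Since off-diagonal terms cancel,
\begin{equation}\label{eq:frame}
n\sum_{u\in\cA}uu^T=mI.
\end{equation}

\section{Main results}\label{sec:main}

\begin{definition}
A random vector $X$ in $\R^n$ is \emph{symmetric} if it has a density and $(\pm X_1,\dots,\pm X_n)$ has the law of $X$ for every choice of signs.
\end{definition}

\begin{theorem}[Hao and Jog]\label{thm:main}
Let $X$ be a symmetric random vector in $\R^n$ such that $h(X)$ and $h(S)$ exist. Then
\begin{equation}\label{eq:main}
h(S)\ge\frac{h(X)}n.
\end{equation}
\end{theorem}

We need three standard properties of Gaussian noise, which are proved in Lemma \ref{lem:noise}. If $\xi$ takes values in $\R^d$ and has a density and a finite second moment, then
\begin{enumerate}
\item[(a)] $h(B\xi+Z)=F_\xi(t)$ for every matrix $B$ with $B^TB=tI$ and $t>0$;
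\item[(b)] $0\le F_\xi(t)\le\pi e\,t\,\E\|\xi\|^2$;
\item[(c)] $F_\xi(t)-\frac d2\log t\to h(\xi)$ as $t\to\infty$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Steps 1 and 2 prove \eqref{eq:avg} for every $X$ with a density and a finite second moment, symmetric or not. For symmetric $X$ each $u\cdot X$ has the law of $S$, so this is \eqref{eq:main}. Step 3 removes the moment assumption.

\medskip\noindent\emph{Step 1: subadditivity.}
Fix $t\ge0$. Using independent noises, let
\[
V=\sqrt t\,X+Z,\qquad Y_u=\sqrt n\,u\cdot X+Z_u,\qquad Y=(Y_u)_{u\in\cA}.
\]
By \eqref{eq:frame}, the vector $(V,Y)$ is $BX$ plus noise, with $B^TB=(t+m)I$. Likewise, the pair $(u\cdot V,Y_u)$ is $(\sqrt t,\sqrt n)^T(u\cdot X)$ plus noise. Their entropies are given by (a) and are finite by (b). Hence
\begin{equation}\label{eq:step}
\begin{split}
F_X(t+m)-F_X(t)=h(Y\mid V)&\le\sum_{u\in\cA}h(Y_u\mid u\cdot V)\\
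&=\sum_{u\in\cA}\big[F_{u\cdot X}(t+n)-F_{u\cdot X}(t)\big].
\end{split}
\end{equation}

\noindent\emph{Step 2: telescoping.}
Summing \eqref{eq:step} over $t=0,\dots,N-1$ gives
\[
\sum_{i=0}^{m-1}\big[F_X(N+i)-F_X(i)\big]\le\sum_{u\in\cA}\sum_{i=0}^{n-1}\big[F_{u\cdot X}(N+i)-F_{u\cdot X}(i)\big].
\]
Subtract $\frac{mn}2\log N$ from both sides, divide by $m$, and let $N\to\infty$. By (b) and (c),
\[
h(X)-\pi e\,m\,\E\|X\|^2\le\frac nm\sum_{u\in\cA}h(u\cdot X).
\]
Apply this to $\delta X$ with $\delta>0$. The entropy terms on each side change by $n\log\delta$, which cancels, while the second moment is multiplied by $\delta^2$. Letting $\delta\to0$ proves \eqref{eq:avg}.

\medskip\noindent\emph{Step 3: truncation.}
Let $X$ be as in the theorem, and let $E_R$ be the event $\{\|X\|\le R\}$, with $R$ large. Conditioned on $E_R$, the vector $X$ is bounded and symmetric, so \eqref{eq:main} applies to it. Together with Gibbs' inequality, this gives
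\[
\E[-\log f_X(X)\mid E_R]+\log\mathbb P(E_R)=h(X\mid E_R)\le n\,h(S\mid E_R)\le n\,\E[-\log f_S(S)\mid E_R].
\]
As $R\to\infty$, the two ends tend to $h(X)$ and $nh(S)$, by monotone convergence of the positive and negative parts.
\end{proof}

Applying the theorem to the symmetric vector $\sqrt n\,(a_1X_1,\dots,a_nX_n)$ gives a bound in other directions.

\begin{corollary}
Let $X$ be symmetric, and let $a$ be a unit vector with nonzero coordinates. If both entropies exist, then
\[
h(a\cdot X)\ge\frac{h(X)}n+\frac1n\log\Big(n^{n/2}\prod_{i=1}^n|a_i|\Big).
\]
\end{corollary}

The logarithm is nonpositive by the AM--GM inequality. The corollary therefore implies the one stated in \cite{HaoJog18}, where the logarithm has coefficient $1$.

\section{Equality cases}\label{sec:eq}

In this section $c=n/m$, and $g$ is an even, finite-valued density of $S$. By \eqref{eq:frame},
\begin{equation}\label{eq:frame2}
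c\sum_{u\in\cA}(u\cdot x)\,u=x,\qquad c\sum_{u\in\cA}(u\cdot x)^2=\|x\|^2.
\end{equation}
Lemma \ref{lem:dual} derives from \eqref{eq:avg} its dual form: for integrable Borel functions $g_u:\R\to[0,\infty)$,
\begin{equation}\label{eq:dual}
\int_{\R^n}\prod_{u\in\cA}g_u(u\cdot x)^c\,dx\le\prod_{u\in\cA}\Big(\int_\R g_u\Big)^c.
\end{equation}

\begin{lemma}\label{lem:product}
If $X$ is symmetric and $h(X)=nh(S)$ is finite, then $f_X(x)=\prod_{u\in\cA}g(u\cdot x)^c$ a.e.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Call the product $q(x)$. Then $\int q\le1$ by \eqref{eq:dual}, and $\E[-\log q(X)]=nh(S)=h(X)$. This is the equality case of Gibbs' inequality.
\end{proof}

\subsection{Equality conditions for $n=2$}

\begin{theorem}[Hao and Jog]\label{thm:eq2}
Let $X$ be a symmetric random vector in $\R^2$ with $h(X)$ and $h(S)$ finite. Then \eqref{eq:main} is an equality if and only if $(X_1+X_2)/\sqrt2$ and $(X_1-X_2)/\sqrt2$ are i.i.d. Their common law is then symmetric.
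\end{theorem}

\begin{proof}
Here $c=1/2$ and $g$ is even. In the case of equality, Lemma \ref{lem:product} therefore reads
\[
f_X(x)=g\Big(\frac{x_1+x_2}{\sqrt2}\Big)\,g\Big(\frac{x_1-x_2}{\sqrt2}\Big),
\]
so the two variables are independent with density $g$. Conversely, if they are i.i.d., then $h(X)=2h(S)$ because orthogonal maps preserve entropy.
\end{proof}

\subsection{Equality conditions for $n\ge3$}

\begin{theorem}[Hao and Jog]\label{thm:eq3}
Let $n\ge3$, and let $X$ be a symmetric random vector in $\R^n$ with $h(X)$ and $h(S)$ finite. Then \eqref{eq:main} is an equality if and only if $X\sim\cN(0,\sigma^2I)$ for some $\sigma>0$.
\end{theorem}

\begin{proof}
These Gaussians clearly give equality. Conversely, assume equality and define
\[
K(y)=\log\int_{\R^n}f_X(x)\,e^{y\cdot x-\|x\|^2/2}\,dx,\qquad
L(r)=\log\int_\R g(s)\,e^{rs-s^2/2}\,ds.
\]
The Gaussian factors make both functions finite and smooth. For real numbers $(\lambda_u)_{u\in\cA}$, apply \eqref{eq:dual} to $g_u(s)=g(s)e^{\lambda_us-s^2/2}$. By Lemma \ref{lem:product} and \eqref{eq:frame2}, the result is
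\begin{equation}\label{eq:KL}
K\Big(c\sum_u\lambda_uu\Big)\le c\sum_uL(\lambda_u).
\end{equation}
For $\lambda_u=u\cdot y$, with $y\in\R^n$, this can be written as
\[
e^{K(y)-\|y\|^2/2}\le\prod_u\Big(e^{L(u\cdot y)-(u\cdot y)^2/2}\Big)^c.
\]
By Fubini's theorem, the left side has integral $(2\pi)^{n/2}$, and $\int e^{L(r)-r^2/2}\,dr=\sqrt{2\pi}$. By \eqref{eq:dual}, the right side then has integral at most $(2\pi)^{n/2}$. Both sides are continuous, so they agree for every $y$.

Thus \eqref{eq:KL} holds for all $(\lambda_u)$ and is an equality at $\lambda_u=u\cdot y$. The partial derivatives of its two sides must agree at that point, which gives
\[
u\cdot\nabla K(y)=L'(u\cdot y)\qquad\text{for all }u\in\cA,\ y\in\R^n.
\]
Differentiate in a direction $v\in\cA$. Since the Hessian of $K$ is symmetric,
\[
(u\cdot v)\,L''(u\cdot y)=u^T\nabla^2K(y)\,v=(u\cdot v)\,L''(v\cdot y).
\]
Choose $u$ and $v$ to differ in exactly one sign. As $n\ge3$, we have $u\cdot v=1-2/n\in(0,1)$. So we may cancel $u\cdot v$, and $(u\cdot y,v\cdot y)$ ranges over all of $\R^2$. It follows that $L''$ is constant.

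The probability density proportional to $g(s)e^{-s^2/2}$ therefore has a Gaussian moment generating function, and so is Gaussian. Hence $\log g$ is a.e.\ a polynomial of degree at most two. Being an even probability density, $g$ is the density of some $\cN(0,\sigma^2)$. Lemma \ref{lem:product} and \eqref{eq:frame2} now give $X\sim\cN(0,\sigma^2I)$.
\end{proof}

\section{Extensions}\label{sec:ext}

The observations $Y_u$ in Step 1 may also be vectors.

\begin{theorem}[Hao and Jog]\label{thm:kdim}
Let $X$ be a symmetric random vector in $\R^n$. Let $A$ be a $k\times n$ matrix with orthonormal rows, each of whose columns has squared length $k/n$. If $h(X)$ and $h(AX)$ exist, then
\[
h(AX)\ge\frac kn\,h(X).
\]
\end{theorem}

\begin{proof}
Suppose first that $\E\|X\|^2<\infty$. For $u\in\cA$, let $A_u=\sqrt n\,A\operatorname{diag}(u)$. This matrix has orthonormal rows, and $A_uX$ has the law of $AX$. Summing over the signs cancels the off-diagonal entries, so $n\sum_uA_u^TA_u=mkI$. With $V=\sqrt t\,X+Z$ and $Y_u=\sqrt n\,A_uX+Z_u$, property (a) gives
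\[
F_X(t+mk)-F_X(t)=h(Y\mid V)\le\sum_uh(Y_u\mid A_uV)=m\big[F_{AX}(t+n)-F_{AX}(t)\big].
\]
Sum over $t=0,\dots,N-1$, subtract $\frac{mkn}2\log N$, divide by $m$, and let $N\to\infty$. By (b) and (c),
\[
k\,h(X)-\pi e\,mk^2\,\E\|X\|^2\le n\,h(AX).
\]
Replacing $X$ by $\delta X$ and letting $\delta\to0$ removes the second moment term. For general $X$, apply the truncation of Step 3 with $AX$ in place of $S$ and $n/k$ in place of the factor $n$.
\end{proof}

\section{Conclusion}

The Hadamard proof of Madiman, Nayar and Tkocz needs $n$ mutually orthogonal sign vectors. Once noise is added, the identity \eqref{eq:frame}, which holds in every dimension, can take their place. Subadditivity then compares increments of entropy, and summing the increments proves Hao and Jog's inequality and its version for balanced projections. For finite entropies, the equality cases follow from the dual inequality. They change after $n=2$ because that is the only dimension in which two sign vectors differing in one coordinate are orthogonal.

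\appendix
\section{Proofs of lemmas}\label{app}

\begin{lemma}\label{lem:noise}
Properties (a), (b) and (c) of Section \ref{sec:main} hold for every random vector $\xi$ in $\R^d$ with a density and a finite second moment.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
(a) The columns of $B/\sqrt t$ are orthonormal, so an orthogonal map sends $B\xi$ to $(\sqrt t\,\xi,0)$. This map preserves entropy and the law of the noise. The coordinates after the first $d$ are then independent pure noise, and contribute entropy $0$.

(b) Conditioning on $\xi$ gives $F_\xi(t)\ge h(Z)=0$. The upper bound is Gibbs' inequality with the noise density $\gamma(z)=e^{d/2-\pi e\|z\|^2}$.

(c) Let $\xi_t=\xi+Z/\sqrt t$, with density $p_t$. Then $F_\xi(t)-\frac d2\log t=h(\xi_t)\ge h(\xi)$, by conditioning on $Z$. For the other direction, write
\[
\pi e\,\E\|\xi_t\|^2-\frac d2-h(\xi_t)=\int\Big(p_t\log\frac{p_t}\gamma-p_t+\gamma\Big).
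\]
The integrand is nonnegative, and the same identity holds for $\xi$ and $f_\xi$. As $t\to\infty$, the second moments converge and $p_t\to f_\xi$ in $L^1$. So every sequence $t_j\to\infty$ has a subsequence along which $p_{t_j}\to f_\xi$ a.e., and Fatou's lemma gives $\limsup_{t\to\infty}h(\xi_t)\le h(\xi)$.
\end{proof}

The next lemma is one direction of the duality in \cite[Theorem 2.1]{CarCor09}.

\begin{lemma}\label{lem:dual}
Inequality \eqref{eq:dual} holds for all integrable Borel functions $g_u:\R\to[0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
If some $g_u$ has integral $0$, both sides vanish. Otherwise we may assume that every $g_u$ has integral $1$. Let $q(x)=\prod_ug_u(u\cdot x)^c$, and put
\[
D_R=\{x:\|x\|\le R\text{ and }1/R\le g_u(u\cdot x)\le R\text{ for all }u\},\qquad\kappa_R=\int_{D_R}q.
\]
If $\kappa_R>0$, let $\xi$ have density $q\mathbf 1_{D_R}/\kappa_R$. It is bounded and has finite entropy. Gibbs' inequality and \eqref{eq:avg} give
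\[
h(\xi)=\log\kappa_R+c\sum_u\E[-\log g_u(u\cdot\xi)]\ge\log\kappa_R+c\sum_uh(u\cdot\xi)\ge\log\kappa_R+h(\xi).
\]
Hence $\kappa_R\le1$, and letting $R\to\infty$ gives $\int q\le1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Sha48} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.

\bibitem{Sta59} A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol.~2, pp.~101--112, 1959.

\bibitem{Joh04} O.~Johnson, ``A conditional entropy power inequality for dependent variables,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, 2004. arXiv:math/0111021.

\bibitem{Rio11} O.~Rioul, ``Information theoretic proofs of entropy power inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, pp.~33--55, 2011. arXiv:0704.1751.

\bibitem{MMR25} M.~Madiman, J.~Melbourne, and C.~Roberto, ``A quantitative entropy power inequality for dependent random vectors,'' arXiv:2512.19002, 2025.

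\bibitem{HaoJog18} J.~Hao and V.~Jog, ``An entropy inequality for symmetric random variables,'' arXiv:1801.03868, 2018.

\bibitem{MNT19} M.~Madiman, P.~Nayar, and T.~Tkocz, ``Two remarks on generalized entropy power inequalities,'' arXiv:1904.02314, 2019.

\bibitem{Bal89} K.~Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376, pp.~251--260, Springer, 1989.

\bibitem{CarCor09} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, pp.~373--405, 2009. Numbering as in arXiv:0710.0870.

\bibitem{BraLie76} H.~J. Brascamp and E.~H. Lieb, ``Best constants in Young's inequality, its converse, and its generalization to more than three functions,'' \emph{Adv. Math.}, vol.~20, pp.~151--173, 1976.

\bibitem{Bar98} F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol.~134, pp.~335--361, 1998.

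\bibitem{BCCT08} J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol.~17, pp.~1343--1415, 2008.

\bibitem{Leh14} J.~Lehec, ``Short probabilistic proof of the Brascamp--Lieb and Barthe theorems,'' \emph{Canad. Math. Bull.}, vol.~57, pp.~585--597, 2014.

\bibitem{LCCV17} J.~Liu, T.~A. Courtade, P.~Cuff, and S.~Verd\'u, ``Information-theoretic perspectives on Brascamp--Lieb inequality and its reverse,'' arXiv:1702.06260, 2017.

\bibitem{GSV05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~51, pp.~1261--1282, 2005.

\bibitem{CovTho06} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\end{thebibliography}

\end{document}
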